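\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\bA}{\mathbf\Phi}
\newcommand{\ee}{\mathbf e}
\newcommand{\ep}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title[Compressive backscattering]{Compressive Backscattering: How Many Frequencies Give a Restricted Isometry for Born Scatterers on a Lattice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
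Multi-shot single-input-single-output (SISO) backscattering is analyzed for $s$ Born scatterers on a cubic lattice in dimension $d\ge2$. Fannjiang's synthetic aperture scheme achieves the restricted isometry property with a new frequency for each shot, hence with at least $s$ frequencies. It is shown that $s^{2/(d+1)}$ random frequencies, times a power of $\ln s$, suffice. The bandwidth is unchanged, the number of shots remains linear in $s$ up to logarithms, and the number of frequencies does not depend on the size of the lattice.

On lattices of side at least $s^2$, the exponent $2/(d+1)$ is optimal for restricted isometry at every fixed bandwidth. If moreover the sampled wave vectors stay in the unit cell, as in the original scheme, then any method with bounded noise amplification needs at least $c(s\ln^{0.3}s)^{2/(d+1)}$ frequencies and $cs$ directions.

The upper bound comes from a deterministic inequality for extended targets. Up to logarithms, rotation about the origin turns a one-dimensional Fourier restricted isometry of order $k$ into a $d$-dimensional one of order $k^{(d+1)/2}$.
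\end{abstract}

\maketitle

\section{Introduction}

Let a plane wave $e^{i\omega\bd\cdot\br}$ of frequency $\omega$ and direction $\bd$ illuminate a medium in $\IR^d$ with squared refractive index $1+\nu$. In the Born approximation, normalized as in \cite{Fan}, the scattering amplitude in the direction $\hat\br$ is
\begin{equation}\label{born}
A(\hat\br,\bd,\omega)=\frac{\omega^2}{4\pi}\int\nu(\br)\,e^{i\omega(\bd-\hat\br)\cdot\br}\,d\br .
\end{equation}
A single-input-single-output (SISO) measurement, or shot, thus returns one value of the Fourier transform of $\nu$.

Fannjiang \cite{Fan} showed how to choose the shots so that the sensing matrix for point scatterers on a lattice becomes a random Fourier matrix. This matrix has the restricted isometry property (RIP). Consequently \emph{all} targets with $s$ scatterers can be stably recovered from a number of shots that is linear in $s$ up to logarithms. His Scheme II does this at one frequency, with a transmitter and a receiver that move separately. His Scheme I needs only one antenna, since it samples in the backward direction $\hat\br=-\bd$, but it changes the frequency at every shot.

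We ask how close Scheme I can come to being a single-frequency scheme. With $F$ frequencies, the backscattering data lie on $F$ concentric spheres in Fourier space. We prove that on large lattices, at the bandwidth of \cite{Fan}, the least $F$ that permits the RIP of order $s$ is
\[
s^{2/(d+1)}\quad\text{up to powers of }\ln s .
\]
This is $s^{2/3}$ in the plane and $s^{1/2}$ in space. For sampling within the unit cell we also prove that some power of $\ln s$ is necessary, however the frequencies are designed, and that the number of directions must remain at least of order $s$.

The known improvements of the RIP for random Fourier matrices \cite{RV,HR,BDJR,BIK} concern independent rows and reduce logarithmic factors. They leave Scheme I with at least $s$ frequencies. The closest earlier work is on sampling by blocks \cite{BBW,ABB,AFST}, where a block would here be a whole sphere. The RIP-based theory of \cite{AFST} asks for a number of blocks at least proportional to $s$. For \emph{one fixed target with random signs}, Adcock, Boyer and Brugiapaglia \cite{ABB} essentially replace $s$ by the squared norm of a block restricted to the support. For a sphere, the Stein--Tomas theorem \cite{Tom,Ste} bounds that quantity by $Cs^{2/(d+1)}$, which already points to our exponent. The difficulty is to treat all targets at once, because there are far fewer random frequencies than scatterers and a union bound over supports fails. We know of no earlier result giving the RIP with $o(s)$ backscattering frequencies at fixed bandwidth.

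Our proof uses the randomness of the frequencies only in one dimension. The passage to $d$ dimensions is deterministic. It relies on wave packets and on the two-ends argument and induction on scales of Wolff \cite{Wol}. Sorting tubes by the mass they carry was suggested by \cite{GIOW}. Radial multipliers are related to one-dimensional kernels, for different norms, in \cite{HNS}. The lower bounds start from Knapp's example \cite{Ste}. Their logarithmic factor adapts Bourgain's obstruction for the Walsh system, which is presented in the appendix of \cite{GMPT}.

In Section \ref{sec:point} we describe the sampling scheme and state the results for point scatterers. In Section \ref{sec:ext} we derive the deterministic inequality, which holds for extended targets and involves no lattice. We apply it to random frequencies in Section \ref{sec:rand} and construct the targets that give the lower bounds in Section \ref{sec:low}. Section \ref{sec:con} discusses what is left undecided.

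\section{Point scatterers}\label{sec:point}

Fix $d\ge2$ and put $p=d-1$ and $\ee(t)=e^{2\pi it}$. Points of $\IR^d$ are written $x=(x',x_d)$ with $x'\in\IR^p$. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ unless stated otherwise.

The scatterers lie at the points $\ell j$, where $j\in\cL=\{1,\dots,M\}^d$. Their strengths form the target vector $X\in\IC^m$, $m=M^d$. By (\ref{born}), a backscattering shot with frequency $\omega_l>0$ and sampling direction $\hat\br_l$ gives
\[
\frac{4\pi}{\omega_l^2}A(\hat\br_l,-\hat\br_l,\omega_l)=\widehat X(\xi_l),\qquad
\widehat X(\xi)=\sum_jX_j\ee(-j\cdot\xi),\qquad \xi_l=\frac{\omega_l\ell}{\pi}\hat\br_l .
\]
The sensing matrix of $n$ shots is $\bA=[\ee(-j\cdot\xi_l)]\in\IC^{n\times m}$. The data are $Y=\bA X+E$ with $\|E\|_2\le\ep$. The restricted isometry constant $\delta_s$ is the least number such that
\[
\bigl|\,n^{-1}\|\bA X\|_2^2-\|X\|_2^2\,\bigr|\le\delta_s\|X\|_2^2
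\]
for every $s$-sparse $X$, that is, every $X$ with at most $s$ nonzero entries. Let $X^{(s)}$ be obtained from $X$ by keeping $s$ largest entries. We quote two results from compressed sensing.

\begin{proposition}[\cite{Can}; {\cite[Theorem 6.12]{FR}} for complex vectors]\label{prop:bp}
If $\delta_{2s}\le0.4$, then every minimizer $X^\#$ of $\|Z\|_1$ subject to $\|\bA Z-Y\|_2\le\ep$ satisfies
\begin{equation}\label{bp}
\|X^\#-X\|_2\le C_1s^{-1/2}\|X-X^{(s)}\|_1+C_2n^{-1/2}\ep
\end{equation}
with absolute constants $C_1,C_2$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 1.1]{BDJR}}]\label{prop:conc}
There are absolute constants $\kappa_0,c_0,c_1>0$ with the following property. Let $V_1,\dots,V_n$ be independent copies of a random vector $V\in\IC^N$ whose entries have modulus at most one. Let $\mathcal S\subset\{z\in\IC^N:\|z\|_1\le\sqrt\sigma\}$ and $0<\kappa<\kappa_0$, and suppose that
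\[
n\ge c_0\kappa^{-2}\sigma\ln(3N)\ln^2(\sigma/\kappa).
\]
Then with probability at least $1-2\exp(-\kappa^2n/\sigma)$,
\[
\sup_{z\in\mathcal S}\Bigl|\frac1n\sum_{l=1}^n|\lan z,V_l\ran|^2-\IE|\lan z,V\ran|^2\Bigr|
\le c_1\kappa\Bigl(1+\sup_{z\in\mathcal S}\IE|\lan z,V\ran|^2\Bigr).
\]
\end{proposition}

Let $Q=[-\frac12,\frac12]^d$ be the unit cell. Frequencies up to $\Omega$ reach the ball $|\xi|\le R=\Omega\ell/\pi$, which circumscribes $Q$ when
\begin{equation}\label{band}
\Omega\ell=\pi\sqrt d/2 .
\end{equation}
For $d=2$ this is the bandwidth of \cite{Fan}, whose Scheme I draws the $\xi_l$ independently and uniformly from $Q$. We modify that scheme as follows.

\medskip
\noindent{\bf Scheme I with $F$ frequencies.} Assume (\ref{band}). Draw radii $\rho_1,\dots,\rho_F$ independently and uniformly from $[0,R]$. Then draw $\xi_1,\dots,\xi_n$ independently from the normalized surface measure on
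\[
Q\cap\bigcup_{i=1}^F\{\xi:|\xi|=\rho_i\}.
\]
Shot $l$ uses $\omega_l=\pi|\xi_l|/\ell$ and $\hat\br_l=-\bd_l=\xi_l/|\xi_l|$.

\begin{theorem}\label{thm:up}
There is $a=a(d)$ such that for each $\delta\in(0,1)$ the following holds with some $C=C(d,\delta)$. Let $s\ge3$ and $\alpha\in(0,1)$, and suppose that
\begin{equation}\label{counts}
F\ge Cs^{2/(d+1)}\ln^as\,\ln\frac4\alpha,\qquad
n\ge Cs\Bigl(\ln^2s\,\ln(3m)+\ln\frac4\alpha\Bigr).
\end{equation}
Then Scheme I with $F$ frequencies has $\delta_s\le\delta$ with probability at least $1-\alpha$.
\end{theorem}

With $2s$ in place of $s$ and $\delta=0.4$, this gives (\ref{bp}) for all targets simultaneously.

For the converse we consider also a property weaker than the RIP:
\begin{equation}\label{stab}
\|X\|_2\le Kn^{-1/2}\|\bA X\|_2\quad\text{for all $s$-sparse }X.
\end{equation}
If any method recovers all $s$-sparse targets with error at most $C_2n^{-1/2}\ep$ for all $\ep>0$, then (\ref{stab}) holds with $K=2C_2$. Indeed, the data $Y=0$ are consistent with both $0$ and $X$ once $\ep\ge\|\bA X\|_2$.

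\begin{theorem}\label{thm:low}
Let $s\ge3$ and $M\ge s^2$. Consider any number of backscattering shots, chosen in any way, that use $F$ distinct frequencies and $N_{\rm dir}$ distinct directions.
\begin{itemize}
\item[(a)] If $|\xi_l|\le R$ for all $l$, where $R\ge1$, and $\delta_s\le1$, then
\[
F\ge c\,s^{2/(d+1)}R^{-d(d-1)/(d+1)},\qquad c=c(d)>0 .
\]
\item[(b)] If all $\xi_l$ lie in $[-R_*,R_*]^d$, where $\frac12\le R_*<1$, and (\ref{stab}) holds, then
\[
F\ge c\,(s\ln^\gamma s)^{2/(d+1)},\qquad N_{\rm dir}\ge cs,
\]
where $\gamma=\log_2(\pi^2/8)>0.3$ and $c=c(d,R_*,K)>0$.
\item[(c)] Under the assumptions of (b),
\[
K\ge\frac1{2\sqrt s}\exp\Bigl(c'\bigl(s/F^{(d+1)/2}\bigr)^{1/d}\Bigr),\qquad c'=c'(d,R_*)>0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The condition on the $\xi_l$ in (b) and (c) holds for every scheme that samples in $Q$. It also holds for every backscattering scheme with $\Omega\ell<\pi$, which includes the bandwidth (\ref{band}) for $d=2,3$. By (c), in these cases $F\le s^{2/(d+1)-t}$ with a fixed $t>0$ forces a noise amplification that grows faster than any power of $s$.
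\end{remark}

\section{Extended targets}\label{sec:ext}

In this section the target is a function $f\in L^1\cap L^2(\IR^d)$, with $\widehat f(\xi)=\int f(x)\ee(-x\cdot\xi)\,dx$. Its backscattered energy at one frequency is measured by
\[
\Sigma_f(\rho)=\int_{|\xi|=\rho}|\widehat f|^2\,dS .
\]
We estimate $\int\Sigma_f\,d\lambda$ for a finite real measure $\lambda$ on $(0,\infty)$. In the application, $\lambda$ is the error made in replacing the whole band by a few frequencies. The outcome is Theorem \ref{thm:lift} at the end of the section.

Let $W$ be the Wiener algebra of functions $b(\rho)=\int u(t)\ee(\rho t)\,dt$ with $u\in L^1(\IR)$, normed by $\|b\|_W=\|u\|_1$. This norm is submultiplicative and dominates the supremum. It is invariant under dilation, conjugation and multiplication by $\ee(\rho t_0)$. By Cauchy--Schwarz and Plancherel,
\begin{equation}\label{sob}
\|b\|_W^2\lesssim D\|b\|_2^2+D^{-1}\|b'\|_2^2\qquad(D>0).
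\end{equation}
Our only assumption on $\lambda$ is a one-dimensional restricted isometry estimate of order $k>0$:
\begin{equation}\label{H}
\Bigl|\int|b|^2d\lambda\Bigr|\le\|b\|_{(k)}^2:=\|b\|_2^2+k^{-1}\|b\|_W^2
\quad\text{for all compactly supported }b\in W .
\end{equation}
Since $\|\cdot\|_{(k)}$ is a norm, polarization gives
\begin{equation}\label{pol}
\Bigl|\int b_1\overline{b_2}\,d\lambda\Bigr|\le2\|b_1\|_{(k)}\|b_2\|_{(k)} .
\end{equation}
The corresponding norm in $d$ dimensions will be
\[
\|f\|_*^2=\|f\|_2^2+k^{-(d+1)/2}\|f\|_1^2 .
\]

\subsection*{Wave packets}
We first work in one sector, and we assume until the last step that $k\ge k_0:=400d$. Fix a smooth real function $\beta$, with $|\beta|\le1$, compactly supported in
\[
\{\xi:\ 1<|\xi|<4,\ \xi_d>0,\ |\xi'|<|\xi|/10\}.
\]
Constants may depend on $\beta$. Only finitely many choices of $\beta$, determined by $d$, will be used.

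Put $\theta(v)=(v,\sqrt{1-|v|^2})$ and use the coordinates $\xi=\rho\,\theta(\eta/\rho)$, $\eta\in\IR^p$. Then $dS=(\rho/\xi_d)\,d\eta$ and $d\xi=dS\,d\rho$. Define
\[
Uf(\rho,\eta)=\tilde\beta(\rho,\eta)\widehat f(\xi),\qquad\tilde\beta=\beta(\xi)(\rho/\xi_d)^{1/2},
\]
extended by zero. Below, $\lan\cdot,\cdot\ran$ is the inner product of $L^2(d\eta)$. We have $\iint|Uf|^2d\eta\,d\rho\le\|f\|_2^2$, and the form to be estimated is
\[
\cE(f,\tilde f)=\int\lan Uf(\rho),U\tilde f(\rho)\ran\,d\lambda(\rho),\qquad
\cE(f,f)=\int\!\!\int_{|\xi|=\rho}\beta^2|\widehat f|^2\,dS\,d\lambda(\rho).
\]

Fix a real $\chi\in C_c^\infty((-1,1)^p)$ with $\sum_{q\in\IZ^p}\chi(u-q)^2=1$. Let $I$ be an interval with midpoint $z_I$ and length $|I|=w^2\ge k_0$. We say that $f$ \emph{lives over} $I$ if $f(x)=0$ for $x_d\notin I$. Let $\cT(I)$ be the set of pairs
\[
T=(v,y),\qquad v\in w^{-1}\IZ^p,\quad|v|\le\tfrac15,\quad y\in\tfrac w{10}\IZ^p .
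\]
With $c_T=(y,z_I)$ and $\chi_v=\chi(w(\eta/\rho-v))$, define for $\frac12\le\rho\le5$
\[
\phi_T(\rho,\eta)=(w/10)^{p/2}\chi_v\,\ee(-c_T\cdot\xi),\qquad f_T(\rho)=\lan Uf(\rho),\phi_T(\rho)\ran .
\]
Each $f_T$ is supported in $[1,4]$ and is regarded as a function on $\IR$.

For fixed $\rho$, the function $\chi_v$ is supported in $|\eta|\le\rho/4$ and in a cube of side $10/w$. Also $\sum_v\chi_v^2\le1$, with equality for $|\eta|\le\rho/10$. Parseval's identity on these cubes shows that the map $G\mapsto(\lan G,\phi_T(\rho)\ran)_T$ is a contraction from $L^2$ to $\ell^2$. Hence its adjoint is a contraction as well. The same identity gives, for every $G\in L^2(d\eta)$,
\begin{equation}\label{pars}
\lan Uf(\rho),G\ran=\sum_Tf_T(\rho)\,\overline{\lan G,\phi_T(\rho)\ran},\qquad
\sum_T\|f_T\|_2^2\le\|f\|_2^2 .
\end{equation}

The index $T$ stands for a tube of length $w^2$ and width $w$ through $c_T$ in the direction $\theta(v)$. We describe this tube by the weight
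\[
\Theta_T(x)=\Bigl(1+\frac{|x'-y-(x_d-z_I)\tau_v|}{w}\Bigr)^{-2d},\qquad\tau_v=\frac v{\sqrt{1-|v|^2}} .
\]

We need one oscillatory integral. Let $\psi(\rho,u)$ be smooth and supported in $[\frac12,5]\times[-1,1]^p$, with all derivatives up to order $2d+3$ of size $O(1)$. Then for $x_d\in I$,
\begin{equation}\label{osc}
\Bigl\|\int\psi(\rho,u)\,\ee\bigl(\rho\,(c_T-x)\cdot\theta(v+u/w)\bigr)\,du\Bigr\|_W\lesssim\Theta_T(x).
\end{equation}
To see this, put $h=c_T-x$ and $\zeta=(h'-h_d\tau_v)/w$, so that $\Theta_T(x)=(1+|\zeta|)^{-2d}$. Write
\[
h\cdot\theta(v+u/w)=h\cdot\theta(v)+\zeta\cdot u+\varrho(u).
\]
Here $\varrho$ is $h_d$ times the remainder of the linear Taylor approximation to $\sqrt{1-|v+u/w|^2}$. Since $|h_d|\le w^2$, the function $\varrho$ and each of its derivatives are $O(1)$ on $[-1,1]^p$. The factor $\ee(\rho h\cdot\theta(v))$ does not affect the norm. After it is removed, integration by parts in $u$ bounds both the integral and its $\rho$-derivative by $O((1+|\zeta|)^{-2d})$. Now apply (\ref{sob}) with $D=1$.

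\begin{lemma}\label{lem:tubes}
If $f$ lives over $I$, then
\begin{gather}
\|f_T\|_W\lesssim|I|^{-p/4}\int|f|\,\Theta_T\,dx,\label{P1}\\
\sum_{T\in\cT(I)}\|f_T\|_W^2\lesssim|I|\,\|f\|_2^2.\label{P2}
\end{gather}
If $x_d,\tilde x_d\in I$ and $|x_d-\tilde x_d|\ge\Delta>0$, then
\begin{equation}\label{P3}
\sum_{T\in\cT(I)}\Theta_T(x)\Theta_T(\tilde x)\lesssim(|I|/\Delta)^p .
\end{equation}
\end{lemma}

\begin{proof}
The substitution $\eta=\rho(v+u/w)$ writes $f_T$ as $(10w)^{-p/2}$ times the integral against $f(x)\,dx$ of the function in (\ref{osc}), with $\psi=\rho^p\chi(u)\tilde\beta(\rho,\rho(v+u/w))$. This proves (\ref{P1}).

For fixed $v$ and $\rho$, the numbers $f_{(v,y)}(\rho)$ are the Fourier coefficients of $H_v=\chi_v\tilde\beta\,\ee(z_I\xi_d)\widehat f(\xi)$ on a cube of side $10/w$. Their $\rho$-derivatives are the Fourier coefficients of $\partial_\rho H_v$, the derivative being taken at fixed $\eta$. On the support of $\tilde\beta$ we have $\partial_\rho\chi_v=O(w)$ and $\partial_\rho\xi_d=O(1)$. Thus
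\[
|\partial_\rho H_v|\lesssim w|\widehat f(\xi)|+|\widehat{f_1}(\xi)|,\qquad f_1=(x_d-z_I)f .
\]
The supports of the $H_v$ have bounded overlap, so $\sum_T\|f_T'\|_2^2\lesssim|I|^2\|f\|_2^2$. Together with (\ref{pars}) and (\ref{sob}) for $D=|I|$, this gives (\ref{P2}).

For fixed $v$, the sum over $y$ in (\ref{P3}) is $O((1+|u_v|)^{-2d})$, where
\[
u_v=\bigl(x'-\tilde x'-(x_d-\tilde x_d)\tau_v\bigr)/w .
\]
The map $v\mapsto\tau_v$ is the gradient of $-\sqrt{1-|v|^2}$, whose Hessian is at least the identity. Hence $|\tau_v-\tau_{\tilde v}|\ge|v-\tilde v|$, and the points $u_v\in\IR^p$ are separated by $\Delta/|I|\le1$. Summing over $v$ proves (\ref{P3}).
\end{proof}

\subsection*{Change of scale}
For a family $g=(g_T)_{T\in\cT(I)}$ of functions in $W$ supported in $[1,4]$, put
\[
[g]_I^2=\sum_T\|g_T\|_2^2+k^{-(d+1)/2}|I|^{p/2}\sum_T\|g_T\|_W^2,\qquad
\cB_I(f,g)=\sum_T\int f_T\,\overline{g_T}\,d\lambda .
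\]
We consider only families with $[g]_I<\infty$. Then $\sum_T|f_Tg_T|$ is bounded in $\rho$, which justifies the interchanges of sums and integrals below. Since $(d+1)/2=1+p/2$,
\begin{equation}\label{dom}
\sum_T\|g_T\|_{(k)}^2\le[g]_I^2\qquad\text{if }|I|\ge k .
\end{equation}
The weight $|I|^{p/2}$ is chosen so that $[g]_I$ stays under control when long tubes are re-expanded in short ones.

\begin{lemma}\label{lem:change}
Let $J\subset I$ be an interval with $|J|\ge k_0$. For every family $g$ on $\cT(I)$ there is a family $\tilde g$ on $\cT(J)$ such that $[\tilde g]_J\lesssim[g]_I$ and $\cB_I(f,g)=\cB_J(f,\tilde g)$ for all $f$.
\end{lemma}

\begin{proof}
Write $|J|=\tilde w^2$ and $S=(\tilde v,\tilde y)\in\cT(J)$. Put $G=\sum_Tg_T\phi_T$ and $\tilde g_S=\lan G,\phi_S\ran$. By (\ref{pars}), both forms equal $\int\lan Uf,G\ran\,d\lambda$. The contraction properties give $\sum_S\|\tilde g_S\|_2^2\le\sum_T\|g_T\|_2^2$.

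Next, $\tilde g_S=\sum_Tg_T\lan\phi_T,\phi_S\ran$, and
\[
\overline{\lan\phi_T,\phi_S\ran}=\Bigl(\frac{\tilde w}{100w}\Bigr)^{p/2}\rho^p\int\chi(u)\,\chi\Bigl(\tilde w(v-\tilde v)+\frac{\tilde w}wu\Bigr)\ee\bigl(\rho\,(c_T-c_S)\cdot\theta(v+u/w)\bigr)\,du .
\]
This vanishes unless $|v-\tilde v|_\infty\le2/\tilde w$. We may insert a smooth cutoff in $\rho$ that equals one on $[1,4]$. Then (\ref{osc}) with $x=c_S$ gives
\[
\|\tilde g_S\|_W\lesssim\sum_Tm_{ST}\|g_T\|_W,\qquad
m_{ST}=(\tilde w/w)^{p/2}\,\Theta_T(c_S)\,\mathbf 1_{\{|v-\tilde v|_\infty\le2/\tilde w\}} .
\]
For fixed $T$ there are $O(1)$ admissible $\tilde v$, and the sum of $\Theta_T(c_S)$ over $\tilde y$ is $O((w/\tilde w)^p)$. For fixed $S$ there are $O((w/\tilde w)^p)$ admissible $v$, and the sum over $y$ is $O(1)$. So all row and column sums of $(m_{ST})$ are $O((w/\tilde w)^{p/2})$. Schur's test yields $\tilde w^p\sum_S\|\tilde g_S\|_W^2\lesssim w^p\sum_T\|g_T\|_W^2$.
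\end{proof}

\subsection*{Induction on scales}
The profile $f_T$ of a sparse target along a tube need not be sparse, so (\ref{pol}) cannot simply be summed over $T$. The next proof shows that the profiles become sparse on average once the heaviest stretch of each tube is removed. The removed stretches are passed to a smaller scale.

\begin{lemma}\label{lem:ind}
There is $a_1=a_1(d)$ such that, if $k\le|I|\le k^3$ and $f$ lives over $I$, then
\[
|\cB_I(f,g)|\lesssim(\ln k)^{a_1}\|f\|_*\,[g]_I .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(D)$ be the least constant such that $|\cB_I(f,g)|\le\Gamma(D)\|f\|_*[g]_I$ whenever $k\le|I|\le D$ and $f$ lives over $I$. By (\ref{pol}), (\ref{pars}), (\ref{P2}) and (\ref{dom}),
\begin{equation}\label{base}
\Gamma(D)\lesssim(D/k)^{1/2}.
\end{equation}
We claim that
\begin{equation}\label{rec}
\Gamma(D)\lesssim1+\Gamma(6\sqrt{Dk})\qquad(D\ge72k).
\end{equation}

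By (\ref{base}) it is enough to consider $72k\le|I|\le D$. Divide $I$ into $\lfloor\sqrt{|I|/k}\rfloor$ consecutive intervals $J_i$ of equal length $\Delta$. Then $\sqrt{|I|k}\le\Delta\le2\sqrt{|I|k}$. Let $J_i^*$ be the union of $J_i$ and its neighbors in $I$, so that $k\le|J_i^*|\le6\sqrt{Dk}$. Put $f^i=f\mathbf 1_{\{x_d\in J_i^*\}}$.

For each $T\in\cT(I)$ let
\[
m_{T,i}=\int_{x_d\in J_i}|f|\,\Theta_T\,dx,
\]
and choose an index $i(T)$ that maximizes $m_{T,i}$. Split $f_T=(f^{i(T)})_T+r_T$.

Consider first the remainders $r_T$. We have
\[
\Bigl(\sum_{|i-i(T)|\ge2}m_{T,i}\Bigr)^2\le4\sum_{|i-j|\ge2}m_{T,i}\,m_{T,j}.
\]
Indeed, in the expanded square each $i$ has at most three partners $j$ with $|i-j|\le1$, and each such term is at most $m_{T,i}m_{T,i(T)}$. Hence (\ref{P1}) and (\ref{P3}) give
\[
\sum_T\|r_T\|_W^2\lesssim|I|^{-p/2}\iint_{|x_d-\tilde x_d|\ge\Delta}|f(x)f(\tilde x)|\sum_T\Theta_T(x)\Theta_T(\tilde x)\,dx\,d\tilde x
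\lesssim k^{-p/2}\|f\|_1^2 .
\]
By (\ref{pars}),
\[
\sum_T\|r_T\|_2^2\le2\|f\|_2^2+2\sum_i\|f^i\|_2^2\le8\|f\|_2^2 .
\]
Thus $\sum_T\|r_T\|_{(k)}^2\lesssim\|f\|_*^2$. By (\ref{pol}) and (\ref{dom}), the remainders contribute $O(\|f\|_*[g]_I)$ to $\cB_I(f,g)$.

The rest of $\cB_I(f,g)$ is $\sum_i\cB_I(f^i,g^i)$, where $g^i_T=g_T\mathbf 1_{\{i(T)=i\}}$. Lemma \ref{lem:change} with $J=J_i^*$ gives
\[
|\cB_I(f^i,g^i)|\lesssim\Gamma(6\sqrt{Dk})\,\|f^i\|_*\,[g^i]_I .
\]
Each tube is assigned to exactly one $i$, so $\sum_i[g^i]_I^2=[g]_I^2$. Also $\sum_i\|f^i\|_*^2\le9\|f\|_*^2$. Cauchy--Schwarz now proves (\ref{rec}).

Put $D_j=36k\cdot2^{2^j}$. Then $D_0=72k$ and $6\sqrt{D_{j+1}k}=D_j$, so $\Gamma(D_j)\le C^{j+1}$ with $C=C(d)$. Finally $D_j\ge k^3$ for $j=\lceil\log_2\log_2(k^2)\rceil$.
\end{proof}

\subsection*{Summation}
Suppose that $f$ and $\tilde f$ live over two subintervals of $I$ at distance at least $|I|/4$ from each other. By (\ref{P1}) and (\ref{P3}),
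\begin{equation}\label{prod}
\sum_T\|f_T\|_W\|\tilde f_T\|_W\lesssim|I|^{-p/2}\|f\|_1\|\tilde f\|_1 .
\end{equation}
For each tube we select the sparser of the two profiles. If $\|\tilde f_T\|_W\le\|f_T\|_W$, put $(g_T,h_T)=(\tilde f_T,0)$. Otherwise put $(g_T,h_T)=(0,f_T)$. By (\ref{pars}) and (\ref{prod}),
\[
\cE(f,\tilde f)=\cB_I(f,g)+\overline{\cB_I(\tilde f,h)},\qquad[g]_I^2+[h]_I^2\lesssim\|f\|_*^2+\|\tilde f\|_*^2 .
\]
Lemma \ref{lem:ind} therefore gives
\begin{equation}\label{mid}
|\cE(f,\tilde f)|\lesssim(\ln k)^{a_1}\bigl(\|f\|_*^2+\|\tilde f\|_*^2\bigr)\qquad(k\le|I|\le k^3).
\end{equation}
For $b$ supported in $[1,4]$ we have $\|b\|_{(k)}\lesssim\|b\|_W$. So (\ref{pol}) and (\ref{prod}) also give
\begin{equation}\label{far}
|\cE(f,\tilde f)|\lesssim|I|^{-p/2}\|f\|_1\|\tilde f\|_1 .
\end{equation}

Now let $f$ have compact support, and write $f^J=f\mathbf 1_{\{x_d\in J\}}$. For $j\ge0$ let $\mathcal D_j$ be the partition of $\IR$ into the intervals $2^jk[q,q+1)$, $q\in\IZ$. Call two intervals of $\mathcal D_j$ \emph{close} if they are equal or adjacent. Write $J\sim J'$ if they are not close but their parents in $\mathcal D_{j+1}$ are close. Each $J$ has at most three such partners. The close pairs in $\mathcal D_0$ and the pairs $J\sim J'$ of all levels give rectangles $J\times J'$ that partition $\IR^2$. We split $\cE(f,f)$ into the corresponding terms $\cE(f^J,f^{J'})$.

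A close pair in $\mathcal D_0$ lies in an interval of length $2k$. By (\ref{pol}), (\ref{pars}) and (\ref{P2}) it contributes $O(\|f^J\|_2\|f^{J'}\|_2)$. These terms sum to $O(\|f\|_2^2)$.

A pair $J\sim J'$ in $\mathcal D_j$ lies in an interval $I$ of length $2^{j+2}k$ and is separated by at least $|I|/4$. There are $O(\ln k)$ levels with $|I|\le k^3$. Each contributes $O((\ln k)^{a_1}\|f\|_*^2)$, by (\ref{mid}) and the inequality $\sum_J\|f^J\|_*^2\le\|f\|_*^2$. By (\ref{far}) the remaining levels contribute $O(k^{-3p/2}\|f\|_1^2)$ in total, and $3p\ge d+1$. We conclude that
\begin{equation}\label{sector}
|\cE(f,f)|\lesssim(\ln k)^{a_1+1}\|f\|_*^2\qquad(k\ge k_0).
\end{equation}
Truncating $f$ extends this to all of $L^1\cap L^2$.

For $0<k<k_0$ we apply (\ref{H}) on each ray. For a unit vector $\theta$, the function $b(\rho)=\rho^{p/2}\beta(\rho\theta)\widehat f(\rho\theta)$ has $\|b\|_2+\|b\|_W\lesssim\|f\|_1$. Integration over $\theta$ gives
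\begin{equation}\label{small}
|\cE(f,f)|\lesssim k^{-1}\|f\|_1^2\qquad(0<k<k_0).
\end{equation}
It remains to add up the sectors.

\begin{theorem}\label{thm:lift}
Let $k\ge3$ and $R>0$, and let $\lambda$ be a finite real measure on $(0,R]$ that satisfies (\ref{H}). Then for all $f\in L^1\cap L^2(\IR^d)$,
\[
\Bigl|\int\Sigma_f\,d\lambda\Bigr|\le C(\ln k)^{a_0}\bigl(\|f\|_2^2+k^{-(d+1)/2}\|f\|_1^2\bigr),
\]
where $a_0=a_0(d)$ and $C=C(d,R)$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $R$. Choose finitely many functions $\beta_\iota$, each a rotation of an admissible $\beta$, such that
\[
\sum_\iota\sum_{r\in2^{\IZ}}\beta_\iota(\xi/r)^2=1\qquad(\xi\ne0).
\]
Only the scales $r<R$ contribute. Put $f_r(x)=r^{-d}f(x/r)$ and $\lambda_r(\cdot)=r^{-1}\lambda(r\,\cdot)$. Then $\lambda_r$ satisfies (\ref{H}) with $rk$ in place of $k$, while $\|f_r\|_1=\|f\|_1$ and $\|f_r\|_2^2=r^{-d}\|f\|_2^2$. Up to a rotation, the term with index $(\iota,r)$ equals $r^d\cE(f_r,f_r)$, formed with $\lambda_r$.

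There are $O(\ln k)$ scales with $rk\ge k_0$. By (\ref{sector}), each contributes at most a constant times
\[
(\ln k)^{a_1+1}\bigl(\|f\|_2^2+r^{p/2}k^{-(d+1)/2}\|f\|_1^2\bigr).
\]
By (\ref{small}), each other scale contributes $O(r^pk^{-1}\|f\|_1^2)$, and these sum to $O(k^{-d}\|f\|_1^2)$. Take $a_0=a_1+2$.
\end{proof}

\begin{remark}
A point mass of weight $1/k$ at $\rho=1$ satisfies (\ref{H}). In that case Theorem \ref{thm:lift} is, apart from the logarithm, the estimate $\Sigma_f(1)\lesssim k\|f\|_2^2+k^{-p/2}\|f\|_1^2$ that underlies Tomas's theorem \cite{Tom}. The general case also carries the cancellation of $\lambda$ over to $d$ dimensions, and this is what gives both sides of the RIP.
\end{remark}

\section{Random frequencies}\label{sec:rand}

We now prove Theorem \ref{thm:up}. Since $\delta_s$ is nondecreasing in $s$, we may enlarge $C$ and assume that $s$ is large in terms of $d$ and $\delta$. Put
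\[
R=\sqrt d/2,\qquad k=\lceil s^{2/(d+1)}\rceil,\qquad L=s^6,\qquad\kappa=c\,\delta\,(\ln s)^{-(a_0+2d+2)},
\]
with $c=c(d)$ small, and take $a=2a_0+4d+7$.

\subsection*{One dimension}
Divide $[0,R)$ into the cells $\Lambda_j=[jR/L,(j+1)R/L)$, $0\le j<L$. Define $j_i$ by $\rho_i\in\Lambda_{j_i}$. These indices are independent and uniform. Apply Proposition \ref{prop:conc} to the $F$ vectors $(\ee(-j_it/L))_{0\le t<L}$ and to the set $\{\|z\|_2\le1,\ \|z\|_1\le\sqrt k\}$. By (\ref{counts}) and homogeneity, the following holds with probability at least $1-\alpha/2$. For all $z\in\IC^L$, with $u_j=\sum_tz_t\ee(jt/L)$,
\begin{equation}\label{dft}
\Bigl|\frac1F\sum_i|u_{j_i}|^2-\frac1L\sum_j|u_j|^2\Bigr|\le2c_1\kappa\Bigl(\frac1L\sum_j|u_j|^2+\frac{\|z\|_1^2}k\Bigr).
\end{equation}
Fix radii for which this holds.

For $u_j=\ee(j\vartheta)$ with $\vartheta$ real, we have $|z_t|\le\min\{1,(2L\operatorname{dist}(\vartheta-t/L,\IZ))^{-1}\}$, so $\|z\|_1\lesssim\ln L$. By superposition, $u_j=b(\tau+jR/L)$ has $\|z\|_1\lesssim\|b\|_W\ln L$ for every $b\in W$. Insert this in (\ref{dft}), multiply by $L$, and integrate over $0\le\tau\le R/L$. We find that the measure
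\[
d\lambda=\Bigl(\frac LF\sum_i\mathbf 1_{\Lambda_{j_i}}-\mathbf 1_{[0,R]}\Bigr)d\rho
\]
satisfies $|\int|b|^2d\lambda|\lesssim\kappa\ln^2s\,\|b\|_{(k)}^2$. Theorem \ref{thm:lift} thus applies to $\lambda/(C'\kappa\ln^2s)$ for some $C'=C'(d)$.

\subsection*{From cells to spheres}
Let $\sigma$ be surface measure on the unit sphere. Then
\[
\Sigma_f(\rho)=\iint f(x)\overline{f(y)}\,\rho^p\,\widehat\sigma(\rho(x-y))\,dx\,dy .
\]
For $\rho\le R$, the kernel $\rho^p\widehat\sigma(\rho x)$ is $O(|x|^{-1/2})$ by the standard decay of $\widehat\sigma$ \cite{Ste}, and its $\rho$-derivative is $O(1+|x|)$. Use the first bound for $|x|>|\rho-\rho'|^{-2/3}$ and the second otherwise. This gives
\[
|\Sigma_f(\rho)-\Sigma_f(\rho')|\lesssim|\rho-\rho'|^{1/3}\|f\|_1^2\qquad(0\le\rho,\rho'\le R).
\]
So the mean of $\Sigma_f$ over $\Lambda_{j_i}$ differs from $\Sigma_f(\rho_i)$ by $O(s^{-2}\|f\|_1^2)$. Let $\mu$ be $R/F$ times the sum of the surface measures of the $F$ spheres. We obtain, for all $f\in L^1\cap L^2$,
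\begin{equation}\label{cont}
\Bigl|\int|\widehat f|^2d\mu-\int_{|\xi|\le R}|\widehat f|^2d\xi\Bigr|
\lesssim\bigl(\kappa\ln^{a_0+2}s+s^{-1}\bigr)\bigl(\|f\|_2^2+s^{-1}\|f\|_1^2\bigr).
\end{equation}

\subsection*{The lattice}
Let $\varphi_-\le\mathbf 1_{[-1/2,1/2]}\le\varphi_+$ be the trapezoid functions of height one whose ramps have width $s^{-2}$ and lie just inside, respectively just outside, the interval. Their Fourier transforms are $O(\min\{1,|t|^{-1},s^2t^{-2}\})$, so $\|\varphi_\pm\|_W\lesssim\ln s$. For an $s$-sparse unit vector $X$ define $f_\pm$ by
\[
\widehat{f_\pm}(\xi)=\widehat X(\xi)\prod_{u=1}^d\varphi_\pm(\xi_u).
\]
Then $\|f_\pm\|_1^2\lesssim s\ln^{2d}s$ and $|\widehat{f_-}|^2\le\mathbf 1_Q|\widehat X|^2\le|\widehat{f_+}|^2$. These three functions are bounded by $s$ and agree outside a set of volume $O(s^{-2})$. Since $Q$ lies in the ball of radius $R$, both $\|f_\pm\|_2^2$ and $\int_{|\xi|\le R}|\widehat{f_\pm}|^2$ equal $1+O(1/s)$. By (\ref{cont}) and the choice of $\kappa$,
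\[
\Bigl|\int_Q|\widehat X|^2d\mu-1\Bigr|\le\frac\delta8\qquad\text{for all $s$-sparse unit vectors }X .
\]
A single scatterer gives $|\mu(Q)-1|\le\delta/8$. Hence, if $\xi$ is drawn from $\mu|_Q/\mu(Q)$, then $|\IE|\widehat X(\xi)|^2-1|\le\delta/2$ for all these $X$.

This is the distribution of the $\xi_l$ in our scheme. Apply Proposition \ref{prop:conc} once more, with $V=(\ee(j\cdot\xi))_{j\in\cL}$, with the set of $s$-sparse unit vectors, and with tolerance $\min\{\kappa_0/2,\delta/(5c_1)\}$. By (\ref{counts}), outside an event of conditional probability at most $\alpha/2$, all the quantities $n^{-1}\|\bA X\|_2^2$ are within $\delta/2$ of their expectations. Theorem \ref{thm:up} follows. \qed

\section{Worst-case targets}\label{sec:low}

We now prove Theorem \ref{thm:low}. Translating a target multiplies each datum by a number of modulus one. We may therefore use any target on $\IZ^d$ whose support fits in a cube with $s^2$ lattice points per side.

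\subsection*{A target that is too bright: proof of (a)}
Let $D=c_2s^{2/(d+1)}R^{p/(d+1)}$ with $c_2=c_2(d)$ small. It suffices to show that $F\gtrsim DR^{-p}$. This is trivial for $D<R$, so let $D\ge R$.

Cover the unit sphere by $O((RD)^{p/2})$ caps of radius $(RD)^{-1/2}/20$. Some radius $\rho$ and some cap, with center $\theta_0$, are shared by $\gtrsim n/(F(RD)^{p/2})$ shots. For these shots, the component of $\xi_l-\rho\theta_0$ along $\theta_0$ has size at most $1/(800D)$. The perpendicular component has size at most $\sqrt{R/D}/20$.

Let $X_j=\ee(\rho\theta_0\cdot j)$ on the lattice points of the cylinder $|j\cdot\theta_0|\le D$, $|j_\perp|\le\sqrt{D/R}$, and let $X_j=0$ elsewhere. The cylinder is convex, symmetric and contains the unit ball. So the number $N$ of these points satisfies
\[
N\asymp D(D/R)^{p/2}=c_2^{(d+1)/2}s .
\]
For small $c_2$, the target is $s$-sparse and has diameter less than $s$. For the selected shots, $|j\cdot(\xi_l-\rho\theta_0)|<1/6$ on the support, so $|\widehat X(\xi_l)|\ge N/2$. Since $\delta_s\le1$,
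\[
2nN\ge\|\bA X\|_2^2\gtrsim\frac{nN^2}{F(RD)^{p/2}},
\]
which gives $F\gtrsim DR^{-p}$. \qed

\subsection*{A target between two spheres: proof of (c)}
From now on constants may depend on $R_*$. Put $r=(1-R_*)/2$. If $\xi_l$ is congruent modulo $\IZ^d$ to a point of the open ball $|\xi|<2r$, then it equals that point.

Divide $[r,2r)$ into $N=2F$ half-open cells of length $h=r/N$, with midpoints $t_i=t_0+ih$, $0\le i<N$. Let $\cA$ be the set of indices of the cells that contain no $|\xi_l|$. Then $|\cA|\ge N/2$. On the plate
\[
\Pi_i=\{\xi:\ |\xi_d-t_i|\le h/4,\ |\xi'|\le\sqrt{rh}/2\}
\]
we have $\xi_d\le|\xi|\le\xi_d+h/8$, so $|\xi|$ lies in the $i$-th cell. Consequently
\begin{equation}\label{free}
\xi_l\notin\Pi_i+\IZ^d\qquad\text{for all $l$ and all }i\in\cA .
\end{equation}

The function $\Psi_J(t)=J^{-1}\sum_{j=0}^{J-1}\ee(-jt)$ has modulus at most $1$ everywhere, and at most $1/2$ when $\operatorname{dist}(t,\IZ)\ge1/J$. Take $i\in\cA$, $J_1=\lceil4/h\rceil$, $J_2=\lceil2\sqrt{d/(rh)}\rceil$ and an integer $q\ge1$. Define $X$ by
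\[
\widehat X(\xi)=\Bigl(\Psi_{J_1}(\xi_d-t_i)\prod_{u=1}^p\Psi_{J_2}(\xi_u)\Bigr)^q .
\]
By (\ref{free}), $|\widehat X(\xi_l)|\le2^{-q}$ for all $l$. The support of $X$ lies in a box with at most $C_3q^dF^{(d+1)/2}$ lattice points, where $C_3=C_3(d,R_*)$. Also $\|X\|_1\ge\sup|\widehat X|=1$.

Choose $q=\lfloor(s/(C_3F^{(d+1)/2}))^{1/d}\rfloor$. If $q\ge1$, then (\ref{stab}) gives $K\ge2^qs^{-1/2}$. If $q=0$, the same bound holds because a single scatterer gives $K\ge1$. This proves (c). \qed

\subsection*{Targets in several gaps: proof of (b)}
To gain a logarithm we superpose several plates so that they interfere destructively in most of space. The first half of the next proof is Szemer\'edi's cube lemma \cite{Sze}. Cubes take the place of the subgroups in the appendix of \cite{GMPT}.

\begin{lemma}\label{lem:cube}
Let $N\ge2$ and $\cA\subset\{0,\dots,N-1\}$ with $|\cA|\ge N/2$. There is a nonzero polynomial $P(t)=\sum_{i\in\cA}P_i\ee(it)$ whose norms on $[0,1]$ satisfy
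\[
\|P\|_1^2\le(\log_{16}N)^{-\gamma}\|P\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $q\ge0$ be the least integer with $2^q>\log_{16}N$. Starting from $\cA_0=\cA$, we construct sets $\cA_i=\cA_{i-1}\cap(\cA_{i-1}-v_i)$ with $|\cA_i|\ge4N8^{-2^i}$ for $i\le q$.

Suppose this is done up to some $i<q$. Then $N\ge16^{2^i}$, so $|\cA_i|\ge4\cdot2^{2^i}\ge2\cdot3^i$. We have
\[
\sum_{|v|<N}|\cA_i\cap(\cA_i-v)|=|\cA_i|^2 .
\]
The at most $3^i$ values $v=\sum_{j\le i}\epsilon_jv_j$ with $\epsilon_j\in\{0,\pm1\}$ contribute at most half of this sum. Some other value $v_{i+1}$ therefore gives $|\cA_{i+1}|\ge|\cA_i|^2/(4N)\ge4N8^{-2^{i+1}}$.

Take $v_0\in\cA_q$. The $2^q$ numbers $v_0+\sum_{j=1}^q\epsilon_jv_j$ with $\epsilon_j\in\{0,1\}$ are distinct and belong to $\cA$. Put
\[
P(t)=\ee(v_0t)\prod_{j=1}^q\bigl(1+\zeta_j\ee(v_jt)\bigr),
\]
where the $\zeta_j$ are independent and uniform on the unit circle. Then $\|P\|_2^2=2^q$ and $\IE\|P\|_1=(4/\pi)^q$. For some choice of the $\zeta_j$ we thus have $\|P\|_1^2/\|P\|_2^2\le(8/\pi^2)^q=2^{-q\gamma}$.
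\end{proof}

Next we pass from (\ref{stab}) to targets that are not sparse, by Maurey's empirical method \cite{Pis}. Let $Z\in\ell^1(\IZ^d)$ satisfy $\widehat Z(\xi_l)=0$ for all $l$. Let $Z'$ be its restriction to $|j|_\infty\le s^2/3$, and let $\tau=\|Z-Z'\|_1$. We claim that
\begin{equation}\label{maurey}
\|Z\|_2\le(K+1)\tau+Ks^{-1/2}\|Z\|_1 .
\end{equation}
This is clear if $Z'=0$. Otherwise choose a site $j$ with probability $|Z'_j|/\|Z'\|_1$ and place there one scatterer of strength $\|Z'\|_1Z'_j/|Z'_j|$. Let $X$ be the average of $s$ independent such targets. It is $s$-sparse and $\IE X=Z'$. Therefore
\[
\IE\|X\|_2^2\ge\|Z'\|_2^2,\qquad
\IE|\widehat X(\xi_l)|^2\le|\widehat{Z'}(\xi_l)|^2+\frac{\|Z\|_1^2}s\le\tau^2+\frac{\|Z\|_1^2}s .
\]
Squaring (\ref{stab}), taking expectations and using $\|Z\|_2\le\|Z'\|_2+\tau$ proves (\ref{maurey}).

Constants may now depend on $K$ as well. To bound $F$ we may assume that $s$ is large and $F\le s$. Fix a nonzero smooth $\psi$ supported in $\{|u'|\le\frac12,\ |u_d|\le\frac14\}$, with inverse Fourier transform $\check\psi$. With $P$ from Lemma \ref{lem:cube}, put
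\[
z(x)=\ee(t_0x_d)\,\check\psi(\sqrt{rh}\,x',hx_d)\,P(hx_d),\qquad Z_j=z(j).
\]
Let $V=h(rh)^{p/2}\asymp F^{-(d+1)/2}$. Then
\[
\widehat z(\xi)=V^{-1}\sum_{i\in\cA}P_i\,\psi\Bigl(\frac{\xi'}{\sqrt{rh}},\frac{\xi_d-t_i}h\Bigr).
\]
The terms are supported in the disjoint plates $\Pi_i\subset Q$. By Poisson summation and (\ref{free}), all the data $\widehat Z(\xi_l)$ vanish, and $\|Z\|_2^2\asymp V^{-1}\|P\|_2^2$.

The function $z$ is reproduced by convolution with a fixed Schwartz function whose Fourier transform equals one on $Q$. Hence
\[
\|Z\|_1\lesssim\int|z|\,dx=V^{-1}\int|\check\psi(y)P(y_d)|\,dy\lesssim V^{-1}\|P\|_1 .
\]
Since $\sqrt{rh}\ge h\gtrsim1/s$ and $\|P\|_\infty\le\sqrt{2s}\,\|P\|_2$, the rapid decay of $\check\psi$ gives
\[
\tau\lesssim\sqrt s\,\|P\|_2\sum_{|j|_\infty>s^2/3}(|j|/s)^{-2d-2}\lesssim s^{-1}\|Z\|_2 .
\]
For large $s$ the term with $\tau$ in (\ref{maurey}) can be absorbed, and we obtain
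\begin{equation}\label{final}
s\lesssim\frac{\|Z\|_1^2}{\|Z\|_2^2}\lesssim\frac{\|P\|_1^2}{V\|P\|_2^2}\lesssim F^{(d+1)/2}(\ln2F)^{-\gamma}.
\end{equation}
In particular $\ln2F\gtrsim\ln s$, and the bound on $F$ follows.

Finally, assume that $N_{\rm dir}\le s$. By comparing areas, some cap of radius $\gtrsim N_{\rm dir}^{-1/p}$ contains no sampling direction. Let $\theta_0$ be its center. For a small $c_3=c_3(d)$, the cylinder
\[
|\xi\cdot\theta_0-r|\le r/4,\qquad|\xi_\perp|\le c_3rN_{\rm dir}^{-1/p}
\]
lies in the ball $|\xi|<2r$ and in the cone over that cap. Hence it contains no $\xi_l$ modulo $\IZ^d$. Its volume is $\asymp1/N_{\rm dir}$ and all its widths are $\gtrsim1/s$. Repeat the construction with this cylinder in place of the plates and with $P=1$. The first two inequalities of (\ref{final}) then give $s\lesssim N_{\rm dir}$. \qed

\section{Conclusion and discussion}\label{sec:con}

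We have separated three costs that coincide in Scheme I of \cite{Fan}: shots, directions and frequencies. Consider sampling in the unit cell on a lattice of side at least $s^2$, and fix $\delta\in(0,1)$. For $\delta_s\le\delta$, the numbers of shots and of directions must be at least of order $s$, while the least possible number $F_{\min}$ of frequencies satisfies
\[
c\,s^{2/(d+1)}(\ln s)^{2\gamma/(d+1)}\le F_{\min}\le C\,s^{2/(d+1)}(\ln s)^a .
\]
One scheme attains all three counts at once, up to logarithmic factors in $s$ and $m$.

The choice of frequencies does not depend on the lattice. If an extended target $f$ is supported on any set of volume at most $s$, then $\|f\|_1^2\le s\|f\|_2^2$. By (\ref{cont}), the same $F$ spheres then reproduce its Fourier energy over the whole band up to a small multiple of $\|f\|_2^2$.

We have not determined the sharp power of the logarithm. The exponent $a$ comes from the constant lost in each of the $O(\ln\ln k)$ steps of Lemma \ref{lem:ind} and has not been optimized, so the saving in Theorem \ref{thm:up} is an asymptotic one. When the wave vectors leave the cube $(-1,1)^d$, aliased spheres may cross the plates used in Section \ref{sec:low}. In that range our lower bound concerns only the RIP, and it does not exclude stable recovery from fewer frequencies by other means. As in \cite{Fan}, all the results assume the Born approximation.

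\end{document}
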